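\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\IGW}{\mathtt{IGW}}
\newcommand{\PRIMO}{\textsf{PRIMO}}

\title{Regret of Online Decision-Making with Imputed Covariates:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

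\begin{document}
\maketitle

\begin{abstract}
Hu and Simchi-Levi bounded the regret of a contextual bandit algorithm that fills in missing covariates with a pre-trained model. Their bound is a statistical term plus a term governed by the \emph{model elasticity}, and it allows any missingness mechanism. We give a short proof that imports no theorem on empirical processes or bandits. An inequality for a single sample, applied once per observation, does the work of Talagrand's inequality, symmetrization and contraction. A scalar recursion then turns estimation error into regret. The constants are explicit, and a non-degeneracy assumption becomes unnecessary. As the original proof does implicitly, we let the action in the definition of elasticity depend on the context; a counterexample shows that the theorem is otherwise false. The same lemmas bound the error and regret of model calibration in terms of critical radii.
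\end{abstract}

\section{Introduction}\label{sec:intro}
A seller setting a price or a clinician choosing a treatment often has to act on a record with a blank entry. A cheap remedy is to let a pre-trained model guess the entry and to run a contextual bandit algorithm on the completed record. The reward still depends on the true entry, so a wrong guess harms both the current decision and the data from which later decisions are learned.

\citet{hu} quantified this harm for their algorithm \PRIMO. Their main theorem says that, with $K$ actions, $T$ rounds and model elasticity $\cE$, imputation adds a term of order $\sqrt{K\cE}\,T$ to the usual regret. Their proof splits the regression error into three terms. Each is treated with the Klein--Rio form of Talagrand's inequality, symmetrization, contraction and peeling. The resulting oracle inequality is then passed to the regret theorem of \citet{simchi}. One could shorten this argument by citing more general theorems, but the work would only move into the citations. We therefore ask:
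\begin{center}
\emph{Does the regret theorem have a proof that is short even when every tool it uses is proved?}
\end{center}

\subsection{Our Contribution}
We give such a proof. Its probabilistic ingredients are the inequalities of Jensen, H\"older and Markov and the union bound. It has three steps.
\begin{enumerate}
\item Lemma~\ref{lem:replace} bounds the exponential moment of an empirical supremum directly by an expected Rademacher supremum. The proof replaces the observations one at a time, and the replacement step is one line of algebra. This is the main simplification.
\item Lemma~\ref{lem:erm} applies that bound once, on one sphere. This gives the oracle inequality (Theorem~\ref{thm:oracle}) without splitting the error or peeling.
\item Lemma~\ref{lem:igw} is a deterministic statement about vectors in $[0,1]^K$. Applied with the hidden covariate held fixed, it compares the algorithm directly with the fully informed oracle (Theorem~\ref{thm:regret}).
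\end{enumerate}
The proof covers the original algorithm with its original tuning, and every other deterministic tuning.

One definition needs care. The printed definition of elasticity maximizes over fixed actions, whereas the original proof applies it to actions that depend on the context. We define it the second way. For the printed definition we obtain the same bound with the linear term multiplied by the ratio of the two elasticities. This ratio is $1$ for linear models and is never above $K$. Proposition~\ref{prop:lower} shows that a loss of order at least $\sqrt K$ can occur.

As a supplement, we treat the calibrated algorithm of \citet{hu}. There we prove bounds in terms of critical radii. We do not recover the explicit rates printed in that paper, for reasons given in Section~\ref{sec:cal}.

\subsection{Roadmap of the Paper}
Section~\ref{sec:related} says where the ingredients come from, and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:alg} states the oracle inequality and the regret theorem. Section~\ref{sec:cal} concerns calibration. The whole proof of the regret theorem is in Appendices~\ref{app:tools} and~\ref{app:main}.

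\section{Related Works}\label{sec:related}
We draw on three subjects: \textbf{localized risk bounds}, \textbf{concentration in product spaces}, and \textbf{bandits with offline regression}. The model, the algorithms and the notion of elasticity are due to \citet{hu}, whose regression analysis uses a peeling lemma of \citet{xia}.

\paragraph{Localized Risk Bounds:}
Oracle inequalities in terms of a critical radius are classical \citep{bartlett,koltchinskii}; \citet{laan} gives a recent exposition. The standard proofs rest on Talagrand's inequality. The closest alternative we know is that of \citet{kanade}, who build on the offset complexity of \citet{liang}. They also bound an exponential moment by an expected supremum, by passing to a multiplier process and applying an exponential Efron--Stein inequality. Lemma~\ref{lem:replace} needs neither step. Using convexity to reduce to a sphere is a standard device \citep[see, e.g.,][]{chinot}, and the rate in Lemma~\ref{lem:erm} is the classical one.

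\paragraph{Concentration in Product Spaces:}
The inequality of \citet{talagrand} has been reproved by the entropy method \citep[e.g.,][]{klein}, by reduction to concentration on the cube \citep{panchenko}, and by infimum convolution \citep{samson}. Proving a one-variable exponential inequality and tensorizing it is the approach of \citet{maurey} and \citet{samson}. Changing one coordinate inside a supremum is how the contraction principle is proved \citep{ledoux}. Averaging over signed future samples resembles the random playout of \citet{rakhlin}. Lemma~\ref{lem:replace} combines these ideas. We have not seen its one-sample inequality \eqref{eq:one} elsewhere.

\paragraph{Bandits with Offline Regression:}
Inverse gap weighting goes back to \citet{abe} and \citet{foster}. \citet{simchi}, following \citet{agarwal}, analyze it by an induction that compares the true and estimated regrets of all policies. \citet{krishnamurthy} treat misspecified models. \citet{qin} showed, in a much more general framework, that the analysis can be done one context at a time. Lemma~\ref{lem:igw} uses their viewpoint and the comparison of \citet{simchi}, condensed into a recursion for one number.

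\subsection{Notations}
The symbol $\lesssim$ hides only universal constants. The norm $\|\cdot\|_2$ is the $L_2$ norm under the law of one observation. The variables $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ are uniform signs, independent of each other and of the data. As is customary, we assume that empirical minimizers exist and that suprema of processes can be computed over countable subsets.

\section{Problem Setup}\label{sec:setup}
In each round an independent copy of a triple $(x,z^*,b)$ is drawn. Here $x\in\cX$ is a context, $z^*\in\cZ\subset\mathbb R$ is a covariate, and $b\in\{0,1\}$ says whether $z^*$ is revealed. The joint law is arbitrary, so the covariate may be missing not at random. Given a pre-trained model $\tilde g:\cX\to\cZ$, the decision maker forms the completed record
\[
w=\bigl(x,\ bz^*+(1-b)\tilde g(x)\bigr).
\]
She draws an action $a$ from a policy $\pi(\cdot\mid w)$ on a set $\cA$ of size $K$, and receives
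\[
y=f^*(x,z^*,a)+\xi .
\]
Given the past and $(x,z^*,b,a)$, the noise $\xi$ has mean zero, lies in $[-\lambda,\lambda]$, and has a law that depends only on $(x,z^*,b,a)$. A fixed policy therefore generates i.i.d.\ data.

\begin{assumption}\label{ass:real}
The function $f^*$ lies in a known convex class $\cF$ of $[0,1]$-valued functions.
\end{assumption}

The benchmark always sees $z^*$. If $\pi_t$ is the policy of round $t$, the regret is
\[
\Reg(T)=\sum_{t=1}^T\EE_{(x,z^*,b),\ a\sim\pi_t(\cdot\mid w)}
\Bigl[\max_{a'}f^*(x,z^*,a')-f^*(x,z^*,a)\Bigr].
\]
It is random through the policies $\pi_t$.

\section{Algorithmic Framework}\label{sec:alg}
We recall the algorithm and the two quantities that control its regret, and then state the results. Assumption~\ref{ass:real} is in force throughout.

\subsection{The \PRIMO{} Algorithm}
For $\mu\in[0,1]^{\cA}$ and $\gamma>0$, choose a maximizer $\hat a$ of $\mu$, called the greedy action. The distribution $\IGW_\gamma(\mu)$ gives each $a\ne\hat a$ probability $1/\bigl(K+\gamma(\mu(\hat a)-\mu(a))\bigr)$ and gives the remaining mass to $\hat a$.

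Epoch $s$ of \PRIMO{} ends at round $2^s$, and $s(T)$ denotes the epoch containing round $T$. The two rounds of epoch $1$ are played arbitrarily. In each epoch $s\ge2$ the algorithm
\begin{enumerate}
\item computes $\hat f_s\in\arg\min_{f\in\cF}\sum_i(f(w_i,a_i)-y_i)^2$ from the data of epoch $s-1$;
\item plays $a\sim\IGW_{\gamma_s}(\hat f_s(w,\cdot))$ in each of its $2^{s-1}$ rounds.
\end{enumerate}

\subsection{Local Complexity of the Reward Class}
\begin{definition}[Critical Radius]
Let $X_1,\dots,X_N$ be i.i.d., and let $\cH$ be a convex class of functions containing $0$. Put
\[
\cR_N(t)=\EE\sup_{h\in\cH,\ \|h\|_2\le t}\frac1N\sum_{i=1}^N\varepsilon_ih(X_i).
\]
The critical radius of $\cH$ at sample size $N$ is $\inf\{t>0:\cR_N(t)\le t^2/16\}$.
\end{definition}
Rescaling $h$ shows that $\cR_N(t)/t$ is nonincreasing. Hence any upper bound $r$ on the critical radius satisfies
\begin{equation}\label{eq:radius}
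\cR_N(t)\le tr/16\qquad\text{for all }t>r.
\end{equation}
Splitting the sum in half gives $\cR_{2N}\le\cR_N$, so doubling $N$ does not increase the critical radius.

We write $r_N$ for an upper bound on the critical radius of $\cF-f^*$, viewed as a class of functions of $(w,a)$. The radius depends on the sampling policy. In the regret bounds, $r_N$ is a deterministic number valid for every policy the algorithm may use, as the original reduction to \citet{simchi} also requires.

\subsection{Model Elasticity and Context-Dependent Actions}
\begin{definition}[Model Elasticity]
For $g:\cX\to\cZ$, let
\[
\cE(g)=\sup_{f\in\cF}\ \sup_{a:\cX\to\cA}\
\EE\bigl[\bigl(f(x,z^*,a(x))-f(x,g(x),a(x))\bigr)^2\bigr].
\]
Let $\cE_0(g)$ be the same supremum over constant maps $a$. We abbreviate $\cE=\cE(\tilde g)$ and $\cE_0=\cE_0(\tilde g)$.
\end{definition}
Summing over actions gives $\cE_0\le\cE\le K\cE_0$. The two agree if every $f\in\cF$ has the form $\phi(x,a)+c(a)\psi(x,z)$, as in a linear model with one coefficient vector per action.

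The quantity printed by \citet{hu} is $\cE_0$. In bounding the term $K_3$ of their Appendix~B, they use it as a bound on the imputation error at the action actually played. That step holds for $\cE$ but can fail for $\cE_0$. They also assume that the mean squared imputation error $\upsilon\le\cE_0$ of $f^*$ is positive. We need $\upsilon$ only to write down their tuning.

\subsection{Oracle Inequality under Imputation}
\begin{theorem}\label{thm:oracle}
Let $\hat f$ be the least squares fit over $\cF$ to $N$ observations generated by a fixed policy. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|\hat f-f^*\|_2\le 4\sqrt{\cE}+(1+\lambda)\Bigl(r_N+4\sqrt{\log(1/\delta)/N}\Bigr).
\]
\end{theorem}
The three terms account for imputation, the size of $\cF$, and the confidence level. The inequality of \citet[Section~4.4]{hu} has in addition an iterated logarithm, a term in $1/(Nr_N)$, and a term in $1/\sqrt{\upsilon N}$.

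\subsection{Regret Guarantee of \PRIMO}
Fix $\delta\in(0,1)$. For $s\ge2$ put $n_s=2^{s-2}$ and
\[
\rho_s=5\sqrt{\cE}+(1+\lambda)\Bigl(r_{n_s}+4\sqrt{\log(s^2/\delta)/n_s}\Bigr).
\]
The original tuning is $\gamma_s=\sqrt K/(2\Gamma_s)$ with
\begin{equation}\label{eq:tuning}
\Gamma_s=(\bar\lambda+1)r_{n_s}+\sqrt{\cE}+4\bar\lambda\sqrt{\frac{2\Lambda_s}{n_s}}
+\frac{\Lambda_s}{n_sr_{n_s}}+4\sqrt{\frac{\log(8s^2/\delta)}{\upsilon n_s}} .
\end{equation}
Here $\bar\lambda=\max\{4,\lambda\}$ and $\Lambda_s=\log(4s^2\varphi_\lambda(r_{n_s})/\delta)$. The number $\varphi_\lambda(r)=\log_2(4\lambda/r)$ counts peeling shells and is understood to be at least $1$.

\begin{theorem}\label{thm:regret}
Run \PRIMO{} with $\gamma_s=\sqrt K/(2\Gamma_s)$, for any positive numbers $\Gamma_s$. With probability at least $1-\delta$, the following hold for all $T\ge3$.
\begin{itemize}
\item[(a)] $\displaystyle \Reg(T)\le 18+4\sqrt K\sum_{s=2}^{s(T)}2^s\Bigl(\Gamma_s+\frac{2\rho_s^2}{\Gamma_s}\Bigr)$.
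\item[(b)] If $\Gamma_s$ is given by \eqref{eq:tuning}, then
\begin{align*}
\Reg(T)\lesssim\sqrt K\Bigl\{&\bar\lambda\sum_{s=2}^{s(T)}2^{s}r_{n_s}+\sqrt{\cE}\,T
+\sum_{s=2}^{s(T)}\frac{\Lambda_s}{r_{n_s}}\\
&+\bigl(\bar\lambda+\upsilon^{-1/2}\bigr)\sum_{s=2}^{s(T)}2^{s/2}\sqrt{\Lambda_s+\log(8s^2/\delta)}\Bigr\}.
\end{align*}
\item[(c)] If $\Gamma_s$ is given by \eqref{eq:tuning} with $\cE_0$ in place of $\cE$, then the bound in (b) holds with $\sqrt{\cE}\,T$ replaced by $(\cE/\cE_0)\sqrt{\cE_0}\,T$.
\end{itemize}
\end{theorem}
Part (b) is the regret theorem of \citet[Section~4.5]{hu}. We display the factors in $\lambda$ and $\upsilon$ that their proof absorbs into a constant. The simpler choice $\Gamma_s=\rho_s$ gives $\Reg(T)\le18+12\sqrt K\sum_s2^s\rho_s$. This bound does not involve $\upsilon$, so it stays useful as the pre-trained model becomes exact.

The ratio in part (c) cannot be replaced by a universal constant.

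\begin{proposition}\label{prop:lower}
For every $K\ge128$ there is an instance with $\cE_0=\upsilon=8/K^2$, $\cE=8/K$ and $r_N$ of order $N^{-1/2}$ that has the following property. For every choice of $(\gamma_s)$, \PRIMO{} with ties broken in favor of the optimal action almost surely has $\Reg(T)\ge T/32$ for all large powers of two $T$.
\end{proposition}
On this instance, the bound in (b) with $\cE_0$ in place of $\cE$ would give $\Reg(T)\lesssim T/\sqrt K+o(T)$, which is false for large $K$. Hiding a factor $\upsilon^{-1/2}$ in front of the linear term would make that bound trivial, since $\upsilon\le\cE_0$ and $\Reg(T)\le T$. The instance also shows that the order $\sqrt{K\cE}\,T$ is attained.

\section{Calibration of the Pre-Trained Model}\label{sec:cal}
When covariates are missing at random, \citet{hu} refit the imputation model in every epoch. Lemmas~\ref{lem:erm} and~\ref{lem:igw} apply to this procedure too.

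\begin{assumption}\label{ass:cal}
There are known convex classes $\cG$ and $\cT$ of functions on $\cX$, with values in $[-1,1]$ and $[\epsilon_0,1]$ respectively, where $\epsilon_0>0$, such that:
\begin{itemize}
\item[(A)] $z^*=g^*(x)+\eta$ with $\EE[\eta\mid x]=0$, $|\eta|\le\tau$ and $\EE\eta^2\le\omega_0^2$, where $g^*$ lies in $\cG_{\delta_0}=\{g\in\cG:\|g-\tilde g\|_2\le\delta_0\}$;
\item[(B)] $\PP(b=1\mid x,z^*)=e^*(x)$ for some $e^*\in\cT$;
\item[(C)] every $f\in\cF$ is $L_{\cZ}$-Lipschitz in $z$.
\end{itemize}
\end{assumption}

Calibration splits $2m$ observations into halves. On the first half, $\hat e$ minimizes $\sum_i(b_i-e(x_i))^2$ over $\cT$. On the second, $\hat g$ minimizes $\sum_ib_i(z_i^*-g(x_i))^2/\hat e(x_i)$ over $\cG_{\delta_0}$. The algorithm \textsf{PRIMO-Cal} is \PRIMO{} with $\tilde g$ replaced in epoch $s\ge2$ by the model $\hat g_s$ calibrated on epoch $s-1$. The halves then have size $m_s=\lceil2^{s-3}\rceil$.

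Let $\sigma_m$ and $q_m$ be the critical radii of $\cT-e^*$ and $\cG_{\delta_0}-g^*$, and put
\[
\chi(m,\delta)=\frac1{\epsilon_0}\Bigl[\sigma_m+(1+\tau)\Bigl(q_m+\sqrt{\log(1/\delta)/m}\Bigr)\Bigr].
\]
In this section $r_N$ must also be valid for every imputation model in $\cG_{\delta_0}$.

\begin{theorem}\label{thm:cal}
Under Assumption~\ref{ass:cal}, $\|\hat g-g^*\|_2\lesssim\chi(m,\delta)$ with probability at least $1-2\delta$. If \textsf{PRIMO-Cal} is run with $\gamma_s=\sqrt K/(2\Gamma_s)$, where
\[
\Gamma_s=L_{\cZ}\bigl(\omega_0+\chi(m_s,\delta/s^2)\bigr)
+(1+\lambda)\Bigl(r_{n_s}+\sqrt{\log(s^2/\delta)/n_s}\Bigr),
\]
then with probability at least $1-3\delta$ we have $\Reg(T)\lesssim\sqrt K\sum_{s=2}^{s(T)}2^s\Gamma_s$ for all $T\ge3$.
\end{theorem}

These bounds are weaker than the ones printed in \citet[Section~5]{hu} in two respects.

First, we keep $q_m$ and do not replace it by explicit powers of $\delta_0$ and $m$. Their replacement infers an entropy bound $(\delta_0/\epsilon)^d$ for $\cG_{\delta_0}$ from an entropy bound $\epsilon^{-d}$ for $\cG$. This inference fails for bounded $1$-Lipschitz functions on $[0,1]$ with the uniform law, where $d=1$. The ball of radius $\delta_0$ about $0$ contains all signed sums of about $1/(2\delta_0)$ disjoint tents of height $\delta_0$. Its entropy at a small constant multiple of $\delta_0$ is therefore of order $1/\delta_0$, and not bounded.

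Second, our linear term is $\sqrt K L_{\cZ}\omega_0T$, whereas theirs has no factor $\sqrt K$. Both tunings have $\gamma_s\le\sqrt K/(2L_{\cZ}\omega_0)$, and this forces the factor. Suppose that $K\ge2$ and that every $f\in\cF$ gives the same $K-1$ actions the gap $\sqrt KL_{\cZ}\omega_0$. These actions are then played with total probability at least $(K-1)/(3K/2)\ge1/3$ in every epoch $s\ge2$.

\section{Discussion and Future Directions}
The missingness mechanism enters the proof of Theorem~\ref{thm:regret} only through the second moment bound \eqref{eq:D}, which explains why it can be arbitrary. The three lemmas do not mention imputation and can be used in other regression-based bandit analyses.

Two questions remain. Under the tuning of Theorem~\ref{thm:regret}(c), the worst-case loss in the linear term lies between the orders $\sqrt K$ and $K$, and we have not determined it. Also, Lemma~\ref{lem:replace} uses boundedness, and we do not know an equally short version for unbounded noise.

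\begin{thebibliography}{99}\small
\bibitem[Abe and Long(1999)]{abe} N.~Abe and P.~M. Long. Associative reinforcement learning using linear probabilistic concepts. In \emph{ICML}, 1999.
\bibitem[Agarwal et~al.(2014)]{agarwal} A.~Agarwal, D.~Hsu, S.~Kale, J.~Langford, L.~Li, and R.~Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. In \emph{ICML}, 2014.
\bibitem[Bartlett et~al.(2005)]{bartlett} P.~L. Bartlett, O.~Bousquet, and S.~Mendelson. Local Rademacher complexities. \emph{Ann. Statist.}, 33, 2005.
\bibitem[Chinot et~al.(2018)]{chinot} G.~Chinot, G.~Lecu\'e, and M.~Lerasle. Statistical learning with Lipschitz and convex loss functions. arXiv:1810.01090, 2018.
\bibitem[Foster and Rakhlin(2020)]{foster} D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020.
\bibitem[Hu and Simchi-Levi(2025)]{hu} H.~Hu and D.~Simchi-Levi. Pre-trained AI model assisted online decision-making under missing covariates: A theoretical perspective. arXiv:2507.07852, 2025.
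\bibitem[Kanade et~al.(2022)]{kanade} V.~Kanade, P.~Rebeschini, and T.~Va\v{s}kevi\v{c}ius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461, 2022.
\bibitem[Klein and Rio(2005)]{klein} T.~Klein and E.~Rio. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.}, 33, 2005.
\bibitem[Koltchinskii(2006)]{koltchinskii} V.~Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. \emph{Ann. Statist.}, 34, 2006.
\bibitem[Krishnamurthy et~al.(2021)]{krishnamurthy} S.~K. Krishnamurthy, V.~Hadad, and S.~Athey. Adapting to misspecification in contextual bandits with offline regression oracles. arXiv:2102.13240, 2021.
\bibitem[Ledoux and Talagrand(1991)]{ledoux} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Liang et~al.(2015)]{liang} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In \emph{COLT}, 2015.
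\bibitem[Maurey(1991)]{maurey} B.~Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.}, 1, 1991.
\bibitem[Panchenko(2003)]{panchenko} D.~Panchenko. Symmetrization approach to concentration inequalities for empirical processes. \emph{Ann. Probab.}, 31, 2003.
\bibitem[Qin and Zhang(2026)]{qin} H.~Qin and C.~Zhang. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.
\bibitem[Rakhlin et~al.(2012)]{rakhlin} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: From value to algorithms. In \emph{NeurIPS}, 2012.
\bibitem[Samson(2007)]{samson} P.-M. Samson. Infimum-convolution description of concentration properties of product probability measures, with applications. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 43, 2007.
\bibitem[Simchi-Levi and Xu(2022)]{simchi} D.~Simchi-Levi and Y.~Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Math. Oper. Res.}, 47, 2022.
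\bibitem[Talagrand(1996)]{talagrand} M.~Talagrand. New concentration inequalities in product spaces. \emph{Invent. Math.}, 126, 1996.
\bibitem[van~der Laan(2026)]{laan} L.~van~der Laan. A researcher's guide to empirical risk minimization. arXiv:2602.21501, 2026.
\bibitem[Xia and Wainwright(2024)]{xia} E.~Xia and M.~J. Wainwright. Prediction aided by surrogate training. arXiv preprint, 2024.
\end{thebibliography}

\appendix

\section{An Elementary Mathematical Tool}\label{app:tools}
\begin{lemma}[Replacement]\label{lem:replace}
Let $X,X_1,\dots,X_N$ be i.i.d., let $\kappa\in\mathbb R$, and let $H$ be a nonempty countable set. Let $(u_h,v_h)_{h\in H}$ be uniformly bounded functions such that, for all $h,h'\in H$,
\[
u_h\le\log2,\qquad |u_h-u_{h'}|\le|v_h-v_{h'}|,\qquad \EE e^{u_h(X)}\le1+\kappa .
\]
Then
\[
\log\EE\exp\Bigl(\sup_h\sum_{i=1}^Nu_h(X_i)\Bigr)\le N\kappa+4\,\EE\sup_h\sum_{i=1}^N\varepsilon_iv_h(X_i).
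\]
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $H$ is finite. We first show that, for all real numbers $(A_h)_{h\in H}$,
\begin{equation}\label{eq:one}
\log\EE\exp\max_h\,[A_h+u_h(X)]\le\kappa+\EE\max_h\,[A_h+4\varepsilon v_h(X)].
\end{equation}
Subtract a constant so that $\max_hA_h=A_j=0$. Fix the value of $X$, and let $k$ attain $M=\max_h[A_h+u_h]$. Since $u_j\le M\le\log2$ and $A_k\le0$,
\[
e^M-e^{u_j}\le2(A_k+u_k-u_j)\le\tfrac12\bigl(A_k+4|v_k-v_j|\bigr)
\le\EE_\varepsilon\max_h\,[A_h+4\varepsilon(v_h-v_j)].
\]
For the last step, take $h=k$ for a sign with $\varepsilon(v_k-v_j)\ge0$, and take $h=j$ for the other sign. The term $\varepsilon v_j$ has mean zero and can be dropped. Now average over $X$. The index $j$ does not depend on $X$, so $\EE e^{u_j}\le1+\kappa$. Then \eqref{eq:one} follows from $\log\EE e^M\le\EE e^M-1$.

Next we replace the observations one at a time. Let $\EE_n$ integrate over $(X_n,\varepsilon_n)$, and let $\EE_{>n}$ integrate over all later pairs. For $0\le n\le N$ put
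\[
M_n=\max_h\Bigl[\sum_{i\le n}u_h(X_i)+4\sum_{i>n}\varepsilon_iv_h(X_i)\Bigr],
\qquad G_n=\EE_{>n}M_n .
\]
The map $Y\mapsto\log\EE_ne^Y$ is convex by H\"older's inequality. Apply Jensen's inequality, and then \eqref{eq:one} with $A_h$ the sum of the terms with $i\ne n$:
\[
\log\EE_ne^{G_n}\le\EE_{>n}\log\EE_ne^{M_n}\le\kappa+\EE_{>n}\EE_nM_{n-1}=\kappa+G_{n-1}.
\]
Thus $\EE e^{G_n}\le e^\kappa\,\EE e^{G_{n-1}}$ for $1\le n\le N$. Hence $\log\EE e^{G_N}\le N\kappa+G_0$, which is the claim.
\end{proof}

\section{Proofs in Section~\ref{sec:alg}}\label{app:main}
We begin with the estimation error. In the next lemma, $h$ is the difference between a candidate and the truth, and $\ell_h$ is its excess loss.

\begin{lemma}\label{lem:erm}
Let $X_1,\dots,X_N$ be i.i.d. Let $\cH\ni0$ be a convex class of functions with $|h|\le2$ and critical radius at most $r$. Let $h\mapsto\ell_h$ be pointwise convex with $\ell_0=0$. Suppose that, for some $L\ge2$ and $\alpha\ge0$ and all $h,h'\in\cH$,
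\[
|\ell_h-\ell_{h'}|\le L|h-h'|,\qquad \EE\ell_h\ge\|h\|_2^2-\alpha\|h\|_2 .
\]
Then, with probability at least $1-\delta$, every $h\in\cH$ with $\sum_i\ell_h(X_i)\le0$ satisfies
\[
\|h\|_2<t:=2\alpha+Lr/2+2L\sqrt{\log(1/\delta)/N}.
\]
\end{lemma}

\begin{proof}
If some $h$ violates the conclusion, then by convexity so does $th/\|h\|_2$. It therefore suffices to consider $H=\{h\in\cH:\|h\|_2=t\}$, which we may assume nonempty. Put $u_h=-\ell_h/(2L^2)$ and $v_h=h/(2L)$. Then $|u_h-u_{h'}|\le|v_h-v_{h'}|$ and $|u_h|\le|v_h|\le1/2<\log2$. Since $e^u\le1+u+u^2$ for $|u|\le1$, every $h\in H$ has
\[
\EE e^{u_h}\le1-\frac{t^2-\alpha t}{2L^2}+\frac{t^2}{4L^2}=1-\frac{t(t-2\alpha)}{4L^2}.
\]
As $t>r$, Markov's inequality, Lemma~\ref{lem:replace} and \eqref{eq:radius} give
\[
\log\PP\Bigl(\sup_{h\in H}\sum_iu_h(X_i)\ge0\Bigr)
\le-\frac{Nt(t-2\alpha)}{4L^2}+\frac{2N}{L}\cdot\frac{tr}{16}
=-\frac{Nt}{4L^2}\Bigl(t-2\alpha-\frac{Lr}2\Bigr)\le\log\delta.\qedhere
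\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $D=f^*(x,z^*,a)-f^*(w,a)$. If $b=1$, then $D=0$. If $b=0$, then $w=(x,\tilde g(x))$ and the action is drawn from a distribution determined by $x$. Therefore
\begin{equation}\label{eq:D}
\EE D^2\le\EE\max_{a'\in\cA}\EE\bigl[\bigl(f^*(x,z^*,a')-f^*(x,\tilde g(x),a')\bigr)^2\bigm|x\bigr]\le\cE .
\end{equation}
For $h=f-f^*$, with all functions evaluated at $(w,a)$, put
\[
\ell_h=(y-f)^2-(y-f^*)^2=h^2-2h(\xi+D).
\]
This is convex in $h$. It is Lipschitz with $L=2(1+\lambda)$, because $|y-f|\le1+\lambda$. Since $\EE[h\xi]=0$, Cauchy--Schwarz and \eqref{eq:D} give $\EE\ell_h\ge\|h\|_2^2-2\sqrt{\cE}\,\|h\|_2$. Finally, $h=\hat f-f^*$ satisfies $\sum_i\ell_h(X_i)\le0$. Apply Lemma~\ref{lem:erm} with $\alpha=2\sqrt{\cE}$.
\end{proof}

The passage from estimation error to regret involves no probability.

\begin{lemma}\label{lem:igw}
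Let $\mu,\mu_2,\mu_3,\ldots\in[0,1]^{\cA}$ and $p_s=\IGW_{\gamma_s}(\mu_s)$. Put
\[
\Delta(a)=\max\mu-\mu(a),\qquad V_s=\sum_ap_s(a)\bigl(\mu_{s+1}(a)-\mu(a)\bigr)^2 .
\]
Then, for every $S\ge2$,
\[
\sum_{s=2}^S2^{s-1}\sum_ap_s(a)\Delta(a)\le16+\sum_{s=2}^S2^{s+1}\Bigl(\frac K{\gamma_s}+8\gamma_sV_s\Bigr).
\]
\end{lemma}

\begin{proof}
Write $\Delta_s(a)=\max\mu_s-\mu_s(a)$. The greedy action has probability at least $1/K$, so the definition of $\IGW$ gives
\begin{equation}\label{eq:igw}
1/p_s(a)\le K+\gamma_s\Delta_s(a),\qquad \sum_ap_s(a)\Delta_s(a)\le K/\gamma_s .
\end{equation}
We track the number
\[
U_s=\max_a\bigl\{|\mu_s(a)-\mu(a)|-\tfrac12\Delta(a)\bigr\}\in[0,1].
\]
By its definition, $\mu_s(a)-\max\mu$ lies between $-\frac32\Delta(a)-U_s$ and $-\frac12\Delta(a)+U_s$. Maximizing over $a$ gives $|\max\mu_s-\max\mu|\le U_s$, and hence
\begin{equation}\label{eq:gaps}
\tfrac12\Delta(a)-2U_s\le\Delta_s(a)\le\tfrac32\Delta(a)+2U_s .
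\end{equation}
By the AM--GM inequality, \eqref{eq:igw} and \eqref{eq:gaps}, every action satisfies
\[
|\mu_{s+1}(a)-\mu(a)|\le\sqrt{\frac{V_s}{p_s(a)}}
\le\frac1{8\gamma_sp_s(a)}+2\gamma_sV_s
\le\frac3{16}\Delta(a)+\frac{U_s}4+\frac K{8\gamma_s}+2\gamma_sV_s .
\]
Thus $U_{s+1}\le U_s/4+K/(8\gamma_s)+2\gamma_sV_s$. Multiply by $2^s$, sum, and use $U_2\le1$. For $W=\sum_{s=2}^S2^{s-1}U_s$ this gives
\[
W\le2+\frac W2+\sum_{s=2}^S2^s\Bigl(\frac K{8\gamma_s}+2\gamma_sV_s\Bigr),
\quad\text{so}\quad
4W\le16+\sum_{s=2}^S2^s\Bigl(\frac K{\gamma_s}+16\gamma_sV_s\Bigr).
\]
Finally, \eqref{eq:igw} and \eqref{eq:gaps} give $\sum_ap_s(a)\Delta(a)\le2K/\gamma_s+4U_s$. Multiply by $2^{s-1}$ and sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Let the algorithm run indefinitely. Given the earlier epochs, epoch $s\ge2$ consists of $2n_s$ i.i.d.\ observations, and the critical radius for this sample is at most $r_{n_s}$. Apply Theorem~\ref{thm:oracle} with failure probability $\delta/s^2$, and use \eqref{eq:D}. Since $\sum_{s\ge2}s^{-2}<1$, with probability at least $1-\delta$,
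\begin{equation}\label{eq:event}
\|\hat f_{s+1}-f^*\|_2+\|D\|_2\le\rho_s\qquad\text{for all }s\ge2,
\end{equation}
where the norms refer to the data law of epoch $s$.

Fix a run on which \eqref{eq:event} holds, and draw a fresh triple $(x,z^*,b)$. Apply Lemma~\ref{lem:igw} with
\[
\mu=f^*(x,z^*,\cdot),\qquad \mu_s=\hat f_s(w,\cdot),\qquad S=s(T),
\]
and average over the triple. The left side bounds the regret after epoch $1$, and epoch $1$ costs at most $2$. Substituting $\gamma_s=\sqrt K/(2\Gamma_s)$, we get
\begin{equation}\label{eq:reg}
\Reg(T)\le18+4\sqrt K\sum_{s=2}^{s(T)}2^s\Bigl(\Gamma_s+\frac{2\,\EE V_s}{\Gamma_s}\Bigr).
\end{equation}
The triangle inequality and \eqref{eq:event} give $\EE V_s\le\rho_s^2$. This proves (a).

For (b), comparison with the first three terms of \eqref{eq:tuning} shows that $\rho_s\le5\Gamma_s$. Hence $\Reg(T)\le18+204\sqrt K\sum_s2^s\Gamma_s$, and the $18$ is absorbed because $\Gamma_2\ge1$. Expand $\Gamma_s$ and use $\sum_{s\le s(T)}2^s\le4T$.

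For (c), we have $\rho_s\le\Gamma_s+5\sqrt{\cE}$ and $\Gamma_s\ge\sqrt{\cE_0}$. Thus $\rho_s^2/\Gamma_s\le2\Gamma_s+50\,\cE/\sqrt{\cE_0}$, and we conclude as in (b).
\end{proof}

This completes the proof of the main theorem. It remains to give the counterexample.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $c=\sqrt{8/K}\le1/4$. Let $x$ be uniform on $\cX=\cA=\{1,\dots,K\}$, with addition modulo $K$. Take $\cZ=[0,1]$, $z^*=1$, $b=0$, $\tilde g=0$, $\xi=0$ and $\lambda=1$. Let $\cF=\{f_\theta:0\le\theta\le1\}$ and $f^*=f_0$, where
\[
f_\theta(x,z,a)=\bigl(\tfrac14+cz+c\theta\bigr)\mathbf 1\{a=x\}+\theta\,\mathbf 1\{a=x+1\}.
\]
Then $\cE=c^2$ and $\cE_0=\upsilon=c^2/K$. The class $\cF-f^*$ spans one dimension, so $\cR_N(t)\le t/\sqrt N$ under every policy, and we may take $r_N=16/\sqrt N$. The action $a=x$ is optimal, and every other action has gap at least $1/4$.

Suppose that an epoch of length $n$ has $N_0$ rounds with $a=x$ and $N_1$ rounds with $a=x+1$. Its least squares criterion is $N_0c^2(1-\theta)^2+N_1\theta^2$. If $N_0>0$, the minimizer is $\hat\theta=N_0c^2/(N_0c^2+N_1)$.

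Call an epoch $s\ge2$ \emph{good} if its policy plays $a=x$ with probability at least $1/2$. By symmetry, this probability is the same for all contexts. Non-greedy actions have probability at most $1/K$. So in a good epoch $x$ is greedy, and $x+1$ has probability at most $1/K$. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely every sufficiently late good epoch has $N_0\ge n/4$ and $N_1\le2n/K$. Then $\hat\theta\ge1/2$, which implies $\hat\theta>\frac14+c\hat\theta$. The next epoch therefore has greedy action $x+1$ and is not good.

For large $T=2^s$, one of the last two epochs is thus not good. It has at least $T/4$ rounds, and each costs at least $1/8$.
\end{proof}

\section{Proofs in Section~\ref{sec:cal}}\label{app:cal}
\begin{proof}[Proof of Theorem~\ref{thm:cal}]
Apply Lemma~\ref{lem:erm} to $h=e-e^*$ and $\ell_h=(b-e)^2-(b-e^*)^2$, with $L=2$ and $\alpha=0$. With probability at least $1-\delta$,
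\[
\|\hat e-e^*\|_2\le\sigma_m+4\sqrt{\log(1/\delta)/m}.
\]
Condition on the first half of the sample. For $h=g-g^*$, the excess weighted loss is $\ell_h=(b/\hat e)(h^2-2\eta h)$. It is convex in $h$ and Lipschitz with $L=2(2+\tau)/\epsilon_0$. By (A), (B) and $|h|\le2$,
\[
\EE\ell_h=\EE\Bigl[\frac{e^*}{\hat e}h^2\Bigr]\ge\|h\|_2^2-\frac2{\epsilon_0}\|\hat e-e^*\|_2\|h\|_2 .
\]
A second application of Lemma~\ref{lem:erm}, with $\alpha=2\|\hat e-e^*\|_2/\epsilon_0$, proves the first claim.

For the regret, write $\chi_s=\chi(m_s,\delta/s^2)$. Since $m_{s+1}\in\{m_s,2m_s\}$, we have $\chi_{s+1}\lesssim\chi_s$. By a union bound, the following hold for all $s\ge2$ with probability at least $1-3\delta$: the bound $\|\hat g_s-g^*\|_2\lesssim\chi_s$, and \eqref{eq:event} with $\cE(\hat g_s)$ in place of $\cE$. By (A) and (C),
\[
\sqrt{\cE(\hat g_s)}\le L_{\cZ}\bigl(\omega_0+\|\hat g_s-g^*\|_2\bigr),
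\]
so the right side of \eqref{eq:event} is $\lesssim\Gamma_s$.

Let $w^{(s)}$ be the fresh record completed by $\hat g_s$. Lemma~\ref{lem:igw} with $\mu_s=\hat f_s(w^{(s)},\cdot)$ again gives \eqref{eq:reg}. The quantity $V_s$ evaluates $\hat f_{s+1}$ at $w^{(s+1)}$, whereas \eqref{eq:event} evaluates it at $w^{(s)}$. By (C), this adds at most $L_{\cZ}\|\hat g_{s+1}-\hat g_s\|_2\lesssim L_{\cZ}\chi_s$ to $(\EE V_s)^{1/2}$. Hence $\EE V_s\lesssim\Gamma_s^2$. The claim follows from \eqref{eq:reg} and $\Gamma_2\ge1$.
\end{proof}

\end{document}
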